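# Instance-optimal Regret for Dueling Bandits without a Condorcet Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dueling bandits with $K$ actions and arbitrary preferences, where the benchmark is a von Neumann winner. For a unique winner supported on $s$ actions, Balsubramani et al. (2016) proved a high-probability regret bound of $\tilde O(\sqrt{sT})$, plus a term depending on the conditioning of the preference matrix. We improve this theorem in two ways. First, we give a finite-time bound for every preference matrix. It needs no uniqueness, and its additive term is a sum of inverse gaps, up to logarithms. The same algorithm also adapts to the sizes of the winner's weights. Second, we determine the exact optimal coefficient of $\sqrt T$ at confidence $1-\delta$. One algorithm attains it on almost every matrix, and no algorithm improves on it outside a set of measure zero. When win probabilities are bounded away from zero and one, the coefficient is of order $\sum_{k\ge2}\sqrt{w_{(k)}\ln(k/\delta)}$, where $w_{(k)}$ is the winner's $k$th largest weight. This can remain bounded as $s$ grows.

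**Keywords:** dueling bandits, von Neumann winner, high-probability regret, instance optimality.

## 1. Introduction

Systems that rank documents or recommend products often learn from comparisons, since users can choose between two options more reliably than they can score one. The *dueling bandit problem* (Yue et al., 2012) models this situation. In each round the learner picks two of $K$ actions and sees which one wins a noisy comparison. It must gather information while mostly picking good actions.

If some action beats all others, it is called a *Condorcet winner*, and logarithmic regret is achievable (Komiyama et al., 2015; Saha and Gaillard, 2022). Cyclic preferences may leave no such action. There is, however, always a distribution over actions that no action beats on average, called a *von Neumann winner* (Dudík et al., 2015). Playing two adversarial bandit algorithms against each other gives regret $\tilde O(\sqrt{KT})$ with respect to it in $T$ rounds.

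Balsubramani et al. (2016) showed that sparsity helps. If the winner is unique and has $s$ nonzero weights, then with probability $1-\delta$ their algorithm SPAR2 has regret
$$O\Big(\min\Big\{\sqrt{sT\ln(s/\delta)}+C(P)\ln^2(1/\delta),\ \sqrt{KT\ln(K/\delta)}\Big\}\Big).\tag{1}$$
Here $C(P)=\tilde O(Ks^2\kappa^{-4})$, where $\kappa$ is the least of the winner's nonzero weights, the gaps of the other actions, and two conditioning parameters of the preference matrix $P$. Ito et al. (2025) later removed uniqueness and sharpened the dependence on $P$, but for *pseudo-regret*, a weaker criterion that does not control the regret of an individual run.

In this paper we keep the regret and the high-probability form of (1), and prove the following.

- **A stronger finite-time bound for all matrices** (Theorem 1). Uniqueness can be dropped, and $C(P)$ can be replaced by the sum of the inverse gaps, up to logarithmic factors. The same algorithm satisfies a second bound whose leading term depends on the winner's weights instead of their number.
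- **The optimal leading constant** (Theorem 2). For almost every $P$, the best achievable regret at confidence $1-\delta$ is $(\Gamma_\delta(P)+o(1))\sqrt T$, where $\Gamma_\delta(P)$ is the value of an explicit Gaussian optimization problem.
- **The size of that constant** (Theorem 3). We evaluate $\Gamma_\delta(P)$ up to constant factors and the noise level. The leading term of (1) has the right order for nearly uniform winners, but can be too large by a factor of $\sqrt{s\ln s}$.

## 2. Dueling Bandits, Winners and Gaps

A *preference matrix* is a skew-symmetric matrix $P\in[-1,1]^{K\times K}$. In round $t$ the learner picks actions $i(t),j(t)\in[K]$, which may coincide, as they may in SPAR2. It observes a fresh outcome $o_t\in\{-1,1\}$ with mean $P_{i(t),j(t)}$. Writing $z_t=(e_{i(t)}+e_{j(t)})/2$, the *regret* after $n$ rounds is
$$R_n=\max_{k\in[K]}\sum_{t=1}^n(Pz_t)_k\in[0,n].$$
The learner is given the horizon $T\ge2$ and a failure probability $\delta\in(0,1/4]$. We assume $K\ge2$.

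A *winner* is a probability vector $w$ with $Pw\le0$ coordinatewise. The set of winners is $\mathcal W$. The *gap* of action $j$ is $\Delta_j(w)=(w^\top P)_j\in[0,1]$. Gaps vanish on the support of $w$, because $w^\top Pw=0$. We use two classical facts.

- Some winner has a positive gap at every action outside its support (Tucker, 1956).
- There is a finite $H(P)\ge1$ such that every probability vector $x$ satisfies (Hoffman, 1952)
$$\min_{w\in\mathcal W}\|x-w\|_1\le H(P)\max_k(Px)_k.\tag{2}$$

We call $P$ *regular* if it has a unique winner and all its entries lie in $(-1,1)$. Almost every $P$ is regular, with respect to Lebesgue measure on the entries above the diagonal (Lemma 5).

Finally, for a probability vector with sorted coordinates $w_{(1)}\ge w_{(2)}\ge\cdots$, define
$$\Phi_\delta(w)=\sum_{k\ge2}\sqrt{w_{(k)}\ln\frac k\delta},\qquad \Psi_\delta(w)=\sum_{k\ge2}\sqrt{w_{(k)}\ln\frac1{\delta w_{(k)}}},$$
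where zero coordinates contribute zero.

## 3. The Algorithms

We first describe an algorithm with finite-time guarantees, and then one that attains the optimal constant. Section 4 explains the ideas and §5 contains the proofs. Throughout, $c$ and $C$ denote positive absolute constants.

The first algorithm follows a regularized leader built from the function
$$\psi(n)=\sqrt{n\Lambda(n)},\qquad \Lambda(n)=\ln\frac{e^3T}{\delta n}\quad(0<n\le2T),\qquad\psi(0)=0.$$
It never eliminates an action. Each action has a score $G_{t,k}$ and an exploration rate $\theta_{t,k}$. When the rate falls to half of its last recorded value, the score receives a one-time addition, which we call a *deposit*.

> **Algorithm 1: Self-play with deposits**
>
> Set $G_{0,k}=h_{0,k}=0$ and $\gamma_{0,k}=1$ for all $k$. For $t=1,\dots,T$:
>
> 1. Let $x_t$ be the probability vector maximizing $\langle x,G_{t-1}\rangle+256\sum_k\psi(tx_k)$.
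> 2. For each $k$, set
> $$h_{t,k}=h_{t-1,k}+1-x_{t,k},\qquad\theta_{t,k}=\frac{\psi(h_{t,k}x_{t,k})}{h_{t,k}},\qquad\omega_{t,k}=\frac{(1-x_{t,k})\theta_{t,k}}{2x_{t,k}+\theta_{t,k}}.$$
> 3. For each $k$ with $\theta_{t,k}\le\gamma_{t-1,k}/2$, make a deposit: set $\gamma_{t,k}=\theta_{t,k}$ and $d_{t,k}=12\psi(h_{t,k}x_{t,k})/x_{t,k}$. For every other $k$, set $\gamma_{t,k}=\gamma_{t-1,k}$ and $d_{t,k}=0$.
> 4. Draw $i(t),j(t)$ independently from $x_t$ and observe $o_t$. Set $Y_t=o_t(e_{i(t)}-e_{j(t)})$.
> 5. For each $k$, set
> $$G_{t,k}=G_{t-1,k}+\frac{Y_{t,k}}{2x_{t,k}+\theta_{t,k}}+6\omega_{t,k}+d_{t,k}.$$

Step 1 is a separable concave problem and reduces to a search for one Lagrange multiplier. Its solution has positive coordinates since $\psi'(0+)=\infty$, so all the quantities above are well defined.

**Theorem 1.** *For every preference matrix $P$, with probability at least $1-\delta$, Algorithm 1 satisfies both of the following.*

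*(a) For every winner $w$ and every set $S$ of $s$ actions containing $\{j:\Delta_j(w)=0\}$,*
$$\max_{n\le T}R_n\le C\sqrt{(s-1)T\ln(s/\delta)}+C\ln(T/\delta)\ln T\sum_{j\notin S}\frac1{\Delta_j(w)}.$$

*(b) In terms of the weights of the winners,*
$$\max_{n\le T}R_n\le C\sqrt T\,\max_{w\in\mathcal W}\Psi_\delta(w)+CKH(P)\ln(T/\delta)\ln^2T.$$

Part (a) implies both halves of (1). Taking $S=[K]$ gives the worst-case bound. If the winner is unique, Tucker's theorem lets us take $S$ to be its support. The additive term is then at most $\sqrt T+C'\ln^2(1/\delta)$, where $C'$ depends only on $\sum_{j\notin S}1/\Delta_j(w)$.

We now define the optimal constant. Let $P$ be regular, with winner $w$ and support $S$. A *design* is a symmetric array of numbers $\mu_{kl}>0$, indexed by distinct $k,l\in S$, such that
$$\sum_{l\in S\setminus\{k\}}\mu_{kl}\le2w_k\qquad(k\in S).$$
Let $\zeta$ be a random skew-symmetric matrix on $S$ whose entries above the diagonal are independent, with $\zeta_{kl}\sim\mathcal N(0,1-P_{kl}^2)$. Put
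$$\xi^\mu_k=\sum_{l\in S\setminus\{k\}}\frac{w_l\,\zeta_{kl}}{\sqrt{\mu_{kl}}}.\tag{3}$$
For a design $\mu$ and a vector $b\in\mathbb R^S$, call $(\mu,b)$ *feasible* if $\Pr(\xi^\mu\le b)\ge1-\delta$. Define
$$\Gamma_\delta(P)=\min\{\langle w,b\rangle:(\mu,b)\text{ is feasible}\}.\tag{4}$$
The minimum is attained (Lemma 11). If $|S|=1$, the design is empty and $\Gamma_\delta(P)=0$.

> **Algorithm 2: Estimate, shift and balance**
>
> 1. Duel every pair of distinct actions $\lceil T^{1/4}\rceil$ times. Let $Q$ be the matrix of average outcomes and $T'$ the number of remaining rounds.
> 2. Find the winner $\hat w$ of $Q$, its support $\hat S$, and a minimizer $(\mu,b)$ of (4) for $Q$.
> 3. Duel each pair $k<l$ in $\hat S$ exactly $\lfloor(1-T^{-1/20})\mu_{kl}T\rfloor$ times. Let $Q'$ be the matrix on $\hat S$ of average outcomes of these duels. Let $n_k$ be the number of them involving $k$.
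> 4. Find a winner $y$ of the skew-symmetric matrix $Q'+(b\mathbf 1^\top-\mathbf 1b^\top)/\sqrt T$.
> 5. For each $k\in\hat S$, play $(k,k)$ exactly $\lfloor T'y_k-n_k/2\rfloor$ times. Play the fewer than $K$ leftover rounds arbitrarily.
>
> If $Q$ is not regular, or if some step cannot be carried out, play arbitrarily from then on.

**Theorem 2.** *Fix $K$ and $\delta$.*

*(a) For every regular $P$ and every $r>\Gamma_\delta(P)$, Algorithm 2 satisfies $\Pr(R_T\le r\sqrt T)\ge1-\delta$ for all sufficiently large $T$.*

*(b) Consider any algorithm, possibly randomized and depending on $T$ and $\delta$. For almost every $P$ and every $r<\Gamma_\delta(P)$, it satisfies $\Pr(R_T\le r\sqrt T)<1-\delta$ for infinitely many $T$.*

Thus any guarantee $R_T\le a(P)\sqrt T+o(\sqrt T)$ at confidence $1-\delta$ must have $a(P)\ge\Gamma_\delta(P)$ almost everywhere, however the remainder depends on $P$. An exceptional set is unavoidable, since an algorithm may have the winner of one matrix built in.

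**Theorem 3.** *Let $P$ be regular with winner $w$ and support $S$, and let $v=\min_{k,l\in S}(1-P_{kl}^2)$. Then*
$$c\sqrt v\,\Phi_\delta(w)\le\Gamma_\delta(P)\le C\,\Phi_\delta(w).$$
*Moreover $\Phi_\delta(w)\le\Psi_\delta(w)$, and $\Psi_\delta(w)\le C\Phi_\delta(w)$ whenever $\delta\le1-w_{(1)}$.*

So the leading term of Theorem 1(b) is itself optimal up to a constant factor when $v$ is bounded below and $\delta\le1-w_{(1)}$.

For an example, take $K$ odd and $w_k\propto k^{-3}$. Let $A$ have entries $A_{k,k+1}=1=-A_{k+1,k}$, with indices modulo $K$, and zeros elsewhere. Its kernel is spanned by $\mathbf 1$. With $D=\operatorname{diag}(w)$, a small multiple of $D^{-1}AD^{-1}$ is regular and has winner $w$. At fixed $\delta$, the coefficient of $\sqrt T$ in (1) is of order $\sqrt{K\ln K}$. For both of our algorithms it is bounded independently of $K$.

## 4. Our Techniques

This section is informal, and the proofs in §5 do not depend on it.

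### 4.1. A First Attempt

Suppose an algorithm's regret is at most roughly $\sum_k\sqrt{N_k}$, where $N_k$ counts the plays of action $k$. Its regret is also at least $\sum_j\Delta_j(w)N_j$. Together these inequalities force actions with positive gaps to be played rarely, without the support ever being identified. This self-bounding argument works for pseudo-regret.

For $R_T$ there is an obstacle. The score of a rarely played action has large variance, so the learner may fail to notice that this action is beating its choices.

### 4.2. Paying for Less Exploration

Exploring at rate $\theta$ limits the underestimation of a score to about $1/\theta$, times a logarithm. Algorithm 1 adds this amount to the score in advance whenever the rate halves. A deposit $d$ on an action of probability $x$ costs about $xd$. Deposits occur only when the rate is at a record low, so their cost can be charged to earlier exploration. A counting argument then allows a union bound over all deposits without putting $\ln K$ or $\ln T$ into the leading term.

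### 4.3. Where the Constant Comes From

Low regret forces the frequencies of play toward $w$. Action $k$ therefore takes part in at most about $2w_kT$ duels, and the learner can only choose its opponents. This choice is the design $\mu$. The resulting error in the estimate of $Pw$ is about $\xi^\mu/\sqrt T$.

By slightly moving its final frequencies, the learner can make one action's advantage smaller and another's larger. Skew-symmetry keeps the $w$-weighted average of these advantages at zero. Allowing a margin $b_k/\sqrt T$ against each action $k$ therefore costs regret $\langle w,b\rangle\sqrt T$. This leads to (4).

### 4.4. Related Work

Besides Balsubramani et al. (2016), the closest work is that of Ito et al. (2025) on Tsallis-INF in self-play. In our setting they bound $\max_k\mathbb E\sum_t(Pz_t)_k$, with the maximum outside the expectation. One of their bounds is $O(\sqrt{(s-1)T}+\sum_{j\notin S}\ln(KT)/\Delta_j)$. Another depends on $\max_{w\in\mathcal W}\sum_k\sqrt{w_k}-1$ and on a constant like $H(P)$. The two parts of Theorem 1, and the self-bounding step that ends their proof, are modeled on these results. Our additive terms have more logarithmic factors. Their bounds do not transfer to $R_T$: by Theorems 2 and 3, nearly uniform winners force regret of order $\sqrt{sT\ln s}$ with constant probability.

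Abe et al. (2026) study Thompson sampling in zero-sum games with Gaussian noise and a unique equilibrium. Their criterion is the expected sum of per-round duality gaps, which does not let errors cancel across rounds. They find that algorithm's exact $\sqrt T$ coefficient as the mean of a Gaussian maximum, and it grows as the smallest equilibrium weight shrinks. Their $\sqrt T$ lower bound is worst-case, whereas Theorem 2 optimizes over all algorithms, instance by instance. Maiti et al. (2023) study instance-dependent sample complexity when one player has two actions, and Jiang and Zhang (2026) study equilibrium estimates with small bias.

Algorithm 1 uses several known ideas. Its regularizer combines the square-root potential with the logarithm of the MOSS index, both from Audibert and Bubeck (2009). Self-bounding analyses were developed by Wei and Luo (2018) and Zimmert and Seldin (2021). The estimator uses optimistic bias (Auer et al., 2002) and implicit exploration (Kocák et al., 2014; Neu, 2015). Drawing both actions from one distribution with a signed update appears in Gajane et al. (2015). Deposits resemble the learning-rate increases that Lee et al. (2020) use to cancel deviations. Our lower bound adapts Le Cam's (1953) Bayesian proof that superefficiency occurs only on null sets.

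## 5. Analysis

### 5.1. Notation and Properties of the Regularizer

For Algorithm 1, let $\mathbb E_t$ denote expectation given the rounds before $t$. The quantities in Steps 1–3 of round $t$ are determined by those rounds. Write
$$N_n=\sum_{t\le n}x_t,\qquad\Theta_t=\sum_k(1-x_{t,k})\theta_{t,k},\qquad\Theta=\sum_{t\le T}\Theta_t.$$
For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, and $P_S$ is the principal submatrix on $S$. The symbol $\Rightarrow$ denotes convergence in distribution.

**Lemma 4.** *The function $\psi$ has the following properties on $[0,2T]$.*

1. *It is increasing and strictly concave. Hence it is subadditive and $\psi(n)/n$ is decreasing. Also $\psi(n)^2\ge3n$.*
2. *$n\psi'(n)\ge\psi(n)/3$. Hence $\psi(\lambda n)\le\lambda^{1/3}\psi(n)$ for $\lambda\in[0,1]$.*
3. *$n\psi'(n)$ is increasing.*
4. *If $0<n\le T$, $0\le p\le T$ and $|a|\le\psi(n)/(16n)$, then*
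$$a(p-n)+\psi(p)-\psi(n)-\psi'(n)(p-n)\le8a^2n^2/\psi(n).$$

**Proof.** We have $\Lambda\ge3$ and
$$\psi'=\frac{\Lambda-1}{2\sqrt{n\Lambda}},\qquad\psi''=-\frac{\Lambda^2+1}{4(n\Lambda)^{3/2}},\qquad(n\psi')'=\frac{\Lambda^2-2\Lambda-1}{4n^{1/2}\Lambda^{3/2}}.$$
These give the first three claims.

For $0<p\le2n$ we have $-\psi''(p)\ge\psi(p)/(4p^2)\ge m$, where $m=\psi(n)/(16n^2)$. The left side of claim 4 is concave in $p$, and its derivative at $2n$ is at most $a-mn\le0$. Its maximum therefore lies in $[0,2n]$. There it is at most $a(p-n)-m(p-n)^2/2\le a^2/(2m)$. ∎

### 5.2. Facts about Regular Matrices

The next lemma is standard; see also §5.2–5.3 of Balsubramani et al. (2016).

**Lemma 5.** *Almost every preference matrix is regular. If $P$ is regular with winner $w$ and support $S$, then $\Delta_j(w)>0$ for $j\notin S$, and $w_S$ is the unique winner of $P_S$. Every preference matrix $Q$ close enough to $P$ is regular, and its winner $w'$ has support $S$ and satisfies $\|w'-w\|_1\le H(P)\|Q-P\|_{\max}$.*

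**Proof.** For any $P$, take a winner $w$ given by Tucker's theorem, with support $S$ of size $s$. Any winner $y$ has $\langle\Delta(w),y\rangle=w^\top Py\le0$, so it is supported on $S$. Any winner $y$ of $P_S$ has $w_S^\top P_Sy=0$ and $P_Sy\le0$, so $P_Sy=0$. Hence, if $\ker P_S$ is one-dimensional, both $P$ and $P_S$ have a unique winner. If the kernel is larger, it contains a nonzero vector with zero sum, and adding a small multiple of it to $w$ gives another winner of $P$. Uniqueness is thus equivalent to $\operatorname{rank}P_S=s-1$. This forces $s$ to be odd, since skew-symmetric matrices have even rank.

For almost every $P$, all principal submatrices of even order are nonsingular, since their determinants are nonzero polynomials. The singular matrix $P_S$ then has odd order and rank $s-1$.

If $P$ is regular and $Q$ is close to it, then $Q_S$ has odd order and rank at least $s-1$, hence exactly $s-1$. Its kernel is spanned by a probability vector close to $w_S$. This vector is a winner of $Q$ with positive weights on $S$ and positive gaps elsewhere, so it is unique by the first paragraph. The distance bound follows from (2). ∎

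### 5.3. The Scores Are Optimistic

Step 3 of Algorithm 1 ensures that
$$\gamma_{t,k}\le\min\{1,2\theta_{t,k}\}.\tag{5}$$
The rates at successive deposits of an action fall by a factor of at least two. Also, if action $k$ receives a deposit in round $t$, then
$$\theta_{t,k}\le\theta_{u,k}\quad\text{for all }u\le t.\tag{6}$$
Indeed, for $u<t$ we have $\theta_{t,k}\le\gamma_{t-1,k}/2\le\gamma_{u,k}/2\le\theta_{u,k}$.

We first count the deposits.

**Lemma 6.** *In every run, $\sum(h_{t,k}x_{t,k}/T)^4\le288$, where the sum is over all deposits $(t,k)$.*

**Proof.** Fix $i\ge1$ and put $\tau=2^{-i}T$. Say that a deposit is in class $i$ if $\tau<h_{t,k}x_{t,k}\le2\tau$. Its rate then lies in $(\psi(\tau)/T,\ \psi(\tau)/\tau]$. The endpoints have ratio $2^i$, so each action has at most $i$ deposits in this class.

Let $u=\lceil\tau\rceil$. A deposit $(t,k)$ in class $i$ has $t\ge h_{t,k}>\tau$, so (6) gives $\theta_{u,k}\ge\psi(\tau)/T$. Since $\sum_k(u-h_{u,k})=u$, at most one action has $h_{u,k}<u/2$. For any other action, Lemma 4 gives
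$$\theta_{u,k}\le\frac{2\psi(ux_{u,k})}u\le\frac{2\psi(\tau x_{u,k})}\tau\le\frac{2x_{u,k}^{1/3}\psi(\tau)}\tau.$$
If such an action has a deposit in class $i$, it follows that $x_{u,k}\ge8^{-i-1}$. So at most $1+8^{i+1}\le9\cdot8^i$ actions have deposits in this class. The sum in the lemma is therefore at most $\sum_{i\ge1}9\cdot8^i\cdot i\cdot16^{1-i}=288$. ∎

We can now show that the deposits cover the errors in the scores.

**Lemma 7.** *With probability at least $1-\delta/2$, for all $n\le T$ and all $k$,*
$$\max\Big\{\sum_{t\le n}(Pz_t)_k,\ (PN_n)_k\Big\}\le G_{n,k}+3\ln(8K/\delta).$$

**Proof.** Let $(q_t)$ be either the sequence $(z_t)$ or the sequence $(x_t)$. We treat each with failure probability $\delta/4$. Set
$$X_{t,k}=(Pq_t)_k-\frac{Y_{t,k}}{2x_{t,k}+\theta_{t,k}}.$$
Fix $t,k$ and drop these subscripts from scalars. We have $\mathbb E_tY=2x(Px_t)_k$ and $\mathbb E_tY^2=2x(1-x)$. Since $P_{kk}=0$, we also have $|(Px_t)_k|\le1-x$ and $\mathbb E_t(Pq_t)_k^2\le1-x$. Consequently
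$$\mathbb E_tX=\frac{\theta\,(Px_t)_k}{2x+\theta}\le\omega,\qquad\gamma\,\mathbb E_tX^2\le2(1-x)\frac{\gamma(2x+\theta)+\gamma}{2x+\theta}\le14\omega,$$
where the last step uses (5). Put $\lambda=\gamma/3$. By (5) again, $|\lambda X|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives
$$\mathbb E_t\exp\big(\lambda(X-6\omega)\big)\le1.\tag{7}$$

For each action, split time into blocks, starting a new block at each of its deposits. The value of $\lambda$ is constant within a block, and it is known before each round whether a new block starts. By (7) and the maximal inequality for nonnegative supermartingales, the following holds conditionally on the history before a block: some partial sum of $X-6\omega$ from the start of the block exceeds a given $a>0$ with probability at most $e^{-\lambda a}$.

In the block before the first deposit, $\lambda=1/3$, and we take $a=3\ln(8K/\delta)$. Over all actions, this contributes failure probability at most $\delta/8$.

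In a block starting with a deposit $(t,k)$, take $a=d_{t,k}$. Then $\lambda a=4\Lambda(h_{t,k}x_{t,k})$, so
$$e^{-\lambda a}=e^{-12}\delta^4(h_{t,k}x_{t,k}/T)^4.$$
Sum over deposits and take expectations. By Lemma 6, these blocks contribute at most $288e^{-12}\delta^4\le\delta/8$.

If no block fails, then
$$\sum_{t\le n}(Pq_t)_k-G_{n,k}=\sum_{t\le n}(X_{t,k}-6\omega_{t,k}-d_{t,k})\le3\ln(8K/\delta).\qquad∎$$

### 5.4. Tying the Regret to the Frequencies of Play

We next bound the scores by the total exploration $\Theta$.

**Lemma 8.** *With probability at least $1-\delta/4$, we have $G_{n,k}\le568\,\Theta+2\ln(4/\delta)$ for all $n\le T$ and all $k$.*

**Proof.** Define
$$F_t(G)=\max_x\Big\{\langle x,G\rangle+256\Big(\sum_k\psi(tx_k)-\psi(t)\Big)\Big\},$$
where $x$ ranges over probability vectors. Then $F_0(0)=0$ and $F_t(G)\ge\max_kG_k$. We bound the two changes in $F$ during round $t$, omitting the subscript $t$ from coordinates.

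*Changing the regularizer.* Since $x_t$ attains $F_t(G_{t-1})$,
$$F_t(G_{t-1})-F_{t-1}(G_{t-1})\le256\Big(\sum_k\big[\psi(tx_k)-\psi((t-1)x_k)\big]-\big[\psi(t)-\psi(t-1)\big]\Big).$$
The summand of a largest coordinate equals $\int_{t-1}^tx_k\psi'(ux_k)\,du$. By Lemma 4(3), it is at most $\psi(t)-\psi(t-1)$. Every other coordinate has $x_k\le1/2$, and by concavity its summand is at most $\psi(tx_k)/t\le\theta_k\le2(1-x_k)\theta_k$. This change is therefore at most $512\Theta_t$.

*Changing the scores.* Write $g=G_t-G_{t-1}=g'+g''$, where
$$g'_k=\frac{Y_k}{2x_k+\theta_k},\qquad g''_k=6\omega_k+d_k\ge0.$$
Put $\rho_k=\psi(tx_k)/x_k$. Lemma 4(1) gives $\rho_k\ge\psi(t)\ge\sqrt3$ and $\rho_k\theta_k\ge\psi(tx_k)^2/(tx_k)\ge3$. Therefore
$$|g'_k|+g''_k\le\big(\tfrac13+2\sqrt3+12\big)\rho_k\le16\rho_k.$$
By optimality of $x_t$, the quantity $G_{t-1,k}+256t\psi'(tx_k)$ does not depend on $k$. Using this, and applying Lemma 4(4) to each coordinate with $n=tx_k$ and $a=g_k/(256t)$, we get
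$$F_t(G_t)-F_t(G_{t-1})\le\sum_kx_kg_k+\sum_k\frac{x_kg_k^2}{32\rho_k}.$$

Let $U_t=\sum_k|Y_k|\theta_k/(2x_k+\theta_k)$. Since $\sum_kY_k=0$,
$$\sum_kx_kg'_k=-\frac12\sum_k\frac{Y_k\theta_k}{2x_k+\theta_k}\le\frac{U_t}2.$$
For the quadratic term, use $g_k^2\le2(g'_k)^2+2(g''_k)^2$, together with $1/\rho_k\le\theta_k/3$ and $g''_k\le16\rho_k$. This bounds it by $U_t/96+\sum_kx_kg''_k$. As $x_k\omega_k\le(1-x_k)\theta_k/2$, we conclude that
$$F_t(G_t)-F_t(G_{t-1})\le U_t+6\Theta_t+2\sum_kx_kd_k.$$

*Summing over rounds.* Let $D_k$ be the set of rounds in which action $k$ receives a deposit. By (6) and the halving of rates between deposits,
$$\sum_tx_{t,k}d_{t,k}=12\sum_{t\in D_k}h_{t,k}\theta_{t,k}=12\sum_{u\le T}(1-x_{u,k})\sum_{t\in D_k,\,t\ge u}\theta_{t,k}\le24\sum_{u\le T}(1-x_{u,k})\theta_{u,k}.$$
Telescoping gives $F_n(G_n)\le566\,\Theta+\sum_{t\le T}U_t$ for every $n\le T$.

Finally, $0\le U_t\le2$ and $\mathbb E_tU_t\le\Theta_t$, so $\mathbb E_te^{U_t/2}\le1+\mathbb E_tU_t\le e^{\Theta_t}$. By Markov's inequality, $\sum_tU_t\le2\Theta+2\ln(4/\delta)$ with probability at least $1-\delta/4$. ∎

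It remains to express $\Theta$ through the frequencies of play. For $V\in[0,T]^K$, put
$$f(V)=\min_{l\in[K]}\sum_{k\ne l}\psi(V_k).$$
This function is concave and nondecreasing, with $f(0)=0$. Let $J=1+\lfloor\log_2T\rfloor$. For $0\le m<J$, let $V_m$ be the sum of $x_t$ over the rounds $t\le T$ with $2^m\le t<2^{m+1}$.

**Lemma 9.** *In every run, $\Theta\le3f(N_T)+4\sum_{m<J}f(V_m)$.*

**Proof.** The sequence $h^*_t=\min_kh_{t,k}$ is nondecreasing. In round $t$, at most one action has $h_{t,k}<t/2$. For that action, $h_{t,k}=h^*_t$ and $1-x_{t,k}\le h^*_t-h^*_{t-1}$. By Lemma 4(2) and concavity, its contribution to $\Theta_t$ is at most
$$(h^*_t-h^*_{t-1})\frac{\psi(h^*_t)}{h^*_t}\le3\big(\psi(h^*_t)-\psi(h^*_{t-1})\big).$$
These contributions total at most $3\psi(h^*_T)$. Since $h_{T,l}=\sum_{k\ne l}N_{T,k}$, subadditivity gives $\psi(h^*_T)\le f(N_T)$.

The other actions contribute at most $(2/t)\sum_k(1-x_{t,k})\psi(tx_{t,k})$. For every $l$,
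$$(1-x_{t,l})\psi(tx_{t,l})\le\sum_{k\ne l}x_{t,k}\psi(t)\le\sum_{k\ne l}\psi(tx_{t,k}).$$
Their contribution is therefore at most $4f(tx_t)/t$. For $2^m\le t<2^{m+1}$, concavity bounds this by $4\cdot2^{-m}f(2^mx_t)$. Summing over these at most $2^m$ rounds gives at most $4f(V_m)$, by Jensen's inequality and $f(0)=0$. ∎

**Proof of Theorem 1.** Let $M$ be the largest of the numbers $R_n$ and $(PN_n)_k$ over $n\le T$ and $k\in[K]$. By Lemmas 7–9, with probability at least $1-\delta$,
$$M\le C_0\Big(f(N_T)+\sum_{m<J}f(V_m)+\ln(K/\delta)\Big)\tag{8}$$
for an absolute constant $C_0\ge1$. The rest of the proof is deterministic.

Let $L=\Lambda(1)=O(\ln(T/\delta))$. Since $\psi(n)\le\sqrt{L\max\{n,1\}}$,
$$\psi(n)\le\eta n+2L/\eta\qquad(0\le n\le T,\ 0<\eta\le1).\tag{9}$$

(a) Write $\Delta=\Delta(w)$. Put $A=(s-1)\psi(T/(s-1))$, with $A=0$ if $s=1$. Then $A\le2\sqrt{(s-1)T\ln(s/\delta)}$. In the definition of $f$, omit an action of $S$. Apply Jensen's inequality and Lemma 4(2) to the rest of $S$, and apply (9) with $\eta=\Delta_j/(4C_0)$ to each $j\notin S$. For $\|V\|_1\le T$ this gives
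$$f(V)\le\Big(\frac{\|V\|_1}T\Big)^{1/3}A+\frac{\langle\Delta,V\rangle}{4C_0}+8C_0L\sum_{j\notin S}\frac1{\Delta_j}.$$
We have $\|V_m\|_1\le2^m$ and $\sum_{m<J}(2^m/T)^{1/3}\le5$. Also,
$$\sum_m\langle\Delta,V_m\rangle=\langle\Delta,N_T\rangle=w^\top PN_T\le M.$$
Substituting into (8),
$$M\le\frac M2+C\Big(A+LJ\sum_{j\notin S}\frac1{\Delta_j}+\ln(K/\delta)\Big).$$

To absorb the last term, use $\ln(K/\delta)\le\ln(s/\delta)+K-s$. The gap term absorbs $K-s$, and it also absorbs $\ln(s/\delta)$ if $s=1$. If $s\ge2$ and $T\ge\ln(s/\delta)$, the square-root term absorbs $\ln(s/\delta)$. In the remaining case, (a) follows directly from $R_n\le T\le\sqrt{T\ln(s/\delta)}$.

(b) Write $H=H(P)$. For each $n\le T$, (2) provides a winner $w$ with $\|N_n-nw\|_1\le HM$. Subadditivity, Lemma 4(2) and (9) give
$$f(N_n)\le f(nw)+\sum_k\psi(|N_{n,k}-nw_k|)\le(n/T)^{1/3}f(Tw)+\eta HM+2KL/\eta.$$
Here $f(Tw)\le2\sqrt T\,\Psi_\delta(w)$. Moreover, $V_m\le N_n$ for $n=\min\{2^{m+1},T\}$. Substituting into (8) with $\eta=1/(2C_0H(J+1))$ yields
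$$M\le\frac M2+C\Big(\sqrt T\max_{w\in\mathcal W}\Psi_\delta(w)+KHLJ^2\Big).\qquad∎$$

### 5.5. The Stability of the Gaussian Problem

In this subsection $P$ is regular, with winner $w$ and support $S$ of size greater than one. The following compactness statement is used for both halves of Theorem 2.

**Lemma 10.** *For each $n$, let $w^n,b^n\in\mathbb R^S$, let $\mu^n$ be a symmetric array of positive numbers, and let $\zeta^n$ be a random skew-symmetric matrix on $S$. Define $\xi^n$ by (3) using $w^n,\mu^n,\zeta^n$. Suppose that $w^n\to w_S$, that $\zeta^n\Rightarrow\zeta$, and that*
$$\limsup_n\sum_{l\ne k}\mu^n_{kl}\le2w_k\ \ (k\in S),\qquad\limsup_n\langle w^n,b^n\rangle\le r<\infty,\qquad\liminf_n\Pr(\xi^n\le b^n)\ge1-\delta.$$
*Then a subsequence of $(\mu^n,b^n)$ converges to a feasible pair $(\mu,b)$ with $\langle w,b\rangle\le r$.*

**Proof.** Let $a^n_k=\big(\sum_{l\ne k}(w^n_l)^2/\mu^n_{kl}\big)^{1/2}$. Pass to a subsequence along which the unit vector of coefficients in $\xi^n_k/a^n_k$ converges, for every $k$. Each $\xi^n_k/a^n_k$ then converges in distribution to a centered normal variable of positive variance. As $1-\delta>1/2$, it follows that $\liminf_nb^n_k/a^n_k>0$.

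All weights on $S$ are positive and $\langle w^n,b^n\rangle$ is bounded above. Hence $b^n$ and $a^n$ are bounded, and so every $\mu^n_{kl}$ is bounded away from zero. Along a further subsequence, $(\mu^n,b^n)\to(\mu,b)$, where $\mu$ is a design and $\langle w,b\rangle\le r$. Then $\xi^n-b^n\Rightarrow\xi^\mu-b$. The nonpositive orthant is closed, so the portmanteau theorem gives $\Pr(\xi^\mu\le b)\ge1-\delta$. ∎

**Lemma 11.**

1. *The minimum in (4) is attained and is nonnegative.*
2. *If $(\mu,b)$ is feasible and $\varepsilon>0$, then $\Pr(\xi^\mu<b+\varepsilon\mathbf 1)>1-\delta$.*
3. *If $Q^n\to P$, then $\Gamma_\delta(Q^n)\to\Gamma_\delta(P)$. Any sequence of minimizers for $Q^n$ has a subsequence converging to a minimizer for $P$.*

**Proof.** Feasible pairs exist, and each has $b\ge0$. Applying Lemma 10 to a minimizing sequence proves claim 1.

For claim 2, the support of $\xi^\mu$ is a nonzero linear subspace. On this subspace the continuous function $\xi\mapsto\max_k(\xi_k-b_k)$ takes a nonpositive value and is unbounded above. It therefore takes the value $\varepsilon/2$, and so lies in $(0,\varepsilon)$ with positive probability.

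For claim 3, Lemma 5 shows that the winners $w^n$ of $Q^n$ converge to $w$ and eventually have support $S$. Let $(\mu,b)$ be a minimizer for $P$. Then $\mu\cdot\min_{k\in S}(w^n_k/w_k)$ is a design for $Q^n$. By claim 2 and convergence in distribution, this design together with $b+\varepsilon\mathbf 1$ is feasible for large $n$. Hence $\limsup_n\Gamma_\delta(Q^n)\le\Gamma_\delta(P)$.

Now take any subsequence along which $\Gamma_\delta(Q^n)$ tends to a limit $r$. Lemma 10, applied to minimizers for $Q^n$, gives a limit point that is feasible for $P$ and has cost at most $r$. So $r=\Gamma_\delta(P)$, and this limit point is a minimizer. ∎

### 5.6. Attaining the Constant

**Proof of Theorem 2(a).** Let $w$ be the winner of $P$ and $S$ its support. Constants in this proof may depend on $P$ and $\delta$. By Hoeffding's inequality, $\|Q-P\|_{\max}\le T^{-1/10}$ with probability tending to one. On this event, for large $T$, Lemma 5 shows that $Q$ is regular, $\hat S=S$ and $\|\hat w-w\|_1=O(T^{-1/10})$.

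If $|S|=1$, only the winning action is played after Step 1, so $R_T=O(T^{1/4})$ on this event. Assume from now on that $|S|>1$, and write $r=\Gamma_\delta(P)+2\varepsilon$.

Suppose the claim fails for infinitely many $T$. For these horizons we can fix values of $Q$ within $T^{-1/10}$ of $P$ such that
$$\Pr(R_T\le r\sqrt T\mid Q)\le1-\delta+o(1).\tag{10}$$
Condition on these values. By Lemma 11(3), we may pass to a subsequence along which $(\mu,b)$ converges to a minimizer $(\mu^*,b^*)$ for $P$. The central limit theorem gives
$$\sqrt T\,(P_S-Q')\Rightarrow\big(\zeta_{kl}/\sqrt{\mu^*_{kl}}\big)_{k\ne l}.$$
The matrix in Step 4 is thus within $O_p(T^{-1/2})$ of $P_S$. Applying (2) to $P_S$ gives $\|y-w\|_1=O_p(T^{-1/2})$, where $y$ is extended by zeros. With probability tending to one,
$$n_k/2\le(1-T^{-1/20})\hat w_kT\le T'y_k\qquad(k\in S),$$
so all steps can be carried out. In that case $\|\sum_tz_t-Ty\|_1=O(T^{1/4})$, and
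$$R_T/\sqrt T=\sqrt T\max_k(Py)_k+o(1).$$

For $k\notin S$, $(Py)_k$ tends in probability to $-\Delta_k(w)<0$. For $k\in S$, the definition of $y$ gives $\sqrt T(Q'y)_k\le\langle b,y\rangle-b_k$. Hence
$$\sqrt T(Py)_k\le\langle b,y\rangle+\sqrt T\big((P_S-Q')y\big)_k-b_k.$$
The right sides converge jointly in distribution to $\Gamma_\delta(P)+\xi^{\mu^*}_k-b^*_k$. The lower limit of the probability in (10) is therefore at least $\Pr(\xi^{\mu^*}<b^*+\varepsilon\mathbf 1)$. By Lemma 11(2) this exceeds $1-\delta$, a contradiction. ∎

### 5.7. No Algorithm Does Better

**Proof of Theorem 2(b).** Fix a rational $r\ge0$ and an integer $T_0$. Let $\mathcal B$ be the set of regular $P$ such that $\Gamma_\delta(P)>r$ and the algorithm satisfies $\Pr(R_T\le r\sqrt T)\ge1-\delta$ on $P$ for all $T\ge T_0$. This set is Borel, because $\Gamma_\delta$ is continuous on the open set of regular matrices and each probability is a finite sum over histories. As $R_T\ge0$ and there are countably many pairs $(r,T_0)$, it suffices to show that $\mathcal B$ is null.

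Draw the entries of $P$ above the diagonal independently and uniformly from $[-1,1]$. Given $P$, draw an infinite sequence of independent outcomes for each pair of distinct actions. For each $T$, run the algorithm with horizon $T$, reading outcomes from the beginnings of these sequences. After it stops, reveal the next $\lceil\sqrt T\rceil$ outcomes of every pair. Let $\mathcal D_T$ consist of the history of the run and these extra outcomes, and put
$$\pi_T=\Pr(R_T\le r\sqrt T\mid\mathcal D_T).$$

The algorithm's choices contribute a factor to the likelihood that does not depend on $P$. Hence, given $\mathcal D_T$, the entries above the diagonal are independent. The variable $(1+P_{kl})/2$ has a Beta distribution, with parameters one plus the number of wins and one plus the number of losses of $k$ against $l$.

**Claim.** *Almost surely on the event $\{P\in\mathcal B\}$, we have $\limsup_T\pi_T<1-\delta$.*

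To prove this, fix a realization in which $P\in\mathcal B$ and the strong law of large numbers holds for every pair. Let $w$ be the winner of $P$ and $S$ its support. Since $\Gamma_\delta(P)>0$, we have $|S|>1$. Suppose that $\pi_T\ge1-\delta-o(1)$ along a subsequence. All limits in the proof of the claim are taken along it.

Let $y=T^{-1}\sum_tz_t$, let $m_{kl}\ge\sqrt T$ be the number of revealed outcomes of the pair $k,l$, and put $\mu_{kl}=m_{kl}/T$. Let $\tilde P$ be a draw from the posterior and $\bar P$ the posterior mean. Only $\tilde P$ is now random, and
$$\pi_T=\Pr\big(\sqrt T\,\tilde Py\le r\mathbf 1\big).$$
We have $\bar P\to P$, and $\tilde P\to P$ in probability. The normal limit of the Beta distribution shows that the matrix on $S$ with entries $\tilde\zeta_{kl}=\sqrt{m_{kl}}(\tilde P_{kl}-\bar P_{kl})$ converges in distribution to $\zeta$.

Every limit point of $y$ is a winner of $P$, since otherwise $\pi_T$ would tend to zero along a further subsequence. Hence $y\to w$. Counting the appearances of action $k$ gives
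$$\sum_{l\ne k}\mu_{kl}\le2y_k+o(1)=2w_k+o(1).$$

For $k\in S$, the inequality $\sqrt T(\tilde Py)_k\le r$ can be written as $\tilde\xi_k\le B_k$, where
$$\tilde\xi_k=\sum_{l\in S\setminus\{k\}}\frac{y_l\tilde\zeta_{kl}}{\sqrt{\mu_{kl}}},\qquad B_k=r-\sqrt T\sum_{l\in S}\bar P_{kl}y_l-\sqrt T\sum_{l\notin S}\tilde P_{kl}y_l.$$
The vectors $\tilde\xi$ and $B$ are independent, since they involve disjoint sets of pairs. By skew-symmetry of $\bar P$,
$$\sum_{k\in S}y_kB_k=r\sum_{k\in S}y_k-\sqrt T\sum_{l\notin S}y_l\sum_{k\in S}y_k\tilde P_{kl}.$$
For each $l\notin S$, the innermost sum tends in probability to $\Delta_l(w)>0$. Thus $\langle y_S,B\rangle\le r$ with probability $1-o(1)$.

By independence, there is a deterministic value $b$ of $B$ with $\langle y_S,b\rangle\le r$ and $\Pr(\tilde\xi\le b)\ge\pi_T-o(1)$. Lemma 10 now gives $\Gamma_\delta(P)\le r$. This contradicts $P\in\mathcal B$ and proves the claim.

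To finish, let $I$ be the indicator of $\{P\in\mathcal B\}$. Let $I_T$ be its conditional expectation given the first $\lceil\sqrt T\rceil$ outcomes of every pair. Then $I_T$ is a function of $\mathcal D_T$. The infinite sequences determine $P$ almost surely, so $\mathbb E|I_T-I|\to0$ by martingale convergence. For $T\ge T_0$,
$$(1-\delta)\,\mathbb EI\le\mathbb E\big[I\cdot\mathbf 1\{R_T\le r\sqrt T\}\big]=\mathbb E[I_T\pi_T]+o(1)=\mathbb E[I\pi_T]+o(1).$$
The reverse Fatou lemma gives $(1-\delta)\mathbb EI\le\mathbb E[I\limsup_T\pi_T]$. By the claim, this is possible only if $\mathbb EI=0$. ∎

### 5.8. The Size of the Constant

**Proof of Theorem 3.** If $|S|=1$, all three quantities vanish. Otherwise, label the actions of $S$ so that $w_1\ge\dots\ge w_s$. Note that
$$\sqrt{(1-w_1)\ln(2/\delta)}\le\Phi_\delta(w).\tag{11}$$

*Upper bound.* The design $\mu_{kl}=2w_kw_l$ has $\operatorname{Var}\xi^\mu_k\le(1-w_k)/(2w_k)$. Take $b_k=\sqrt{(1-w_k)\ln(2k^2/\delta)/w_k}$. Then $\Pr(\xi^\mu_k>b_k)\le\delta/(2k^2)$, so the pair is feasible. Its cost is $\sum_k\sqrt{w_k(1-w_k)\ln(2k^2/\delta)}\le C\Phi_\delta(w)$, using (11) for the first term.

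*Lower bound.* Let $(\mu,b)$ be feasible and put $p_k=\Pr(\xi^\mu_k>b_k)\le\delta$. For $k\ne l$,
$$\operatorname{Cov}(\xi^\mu_k,\xi^\mu_l)=-w_kw_l(1-P_{kl}^2)/\mu_{kl}\le0.$$
Slepian's (1962) inequality states that increasing the off-diagonal covariances of a centered Gaussian vector $\xi$, with variances fixed, cannot decrease $\Pr(\xi\le b)$. Comparing with independent coordinates gives $1-\delta\le\prod_k(1-p_k)$. Hence $\sum_kp_k\le2\delta$.

For $k\ge2$ we have $w_k\le1/2$, so Cauchy–Schwarz and the design constraint give
$$\operatorname{Var}\xi^\mu_k\ge v\sum_{l\ne k}\frac{w_l^2}{\mu_{kl}}\ge\frac{v(1-w_k)^2}{2w_k}\ge\frac v{8w_k}.$$
For $p\le1/4$, the upper $p$-quantile of a standard normal variable is at least $c\sqrt{\ln(1/p)}$. Since $b_1\ge0$,
$$\langle w,b\rangle\ge c\sqrt v\sum_{k\ge2}\sqrt{w_k\ln(1/p_k)}.$$
Rearranging $p_2,\dots,p_s$ into decreasing order cannot increase this sum. After rearrangement, $p_k\le\min\{\delta,2\delta/(k-1)\}$, and so $p_k^2\le2\delta^2/(k-1)\le\delta/k$. The sum is therefore at least $\Phi_\delta(w)/\sqrt2$.

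*Comparing $\Phi_\delta$ and $\Psi_\delta$.* Since $w_k\le1/k$, we have $\Phi_\delta\le\Psi_\delta$. Now suppose that $a=1-w_1\ge\delta$. If $w_k\ge a/k^4$, the $k$th term of $\Psi_\delta$ is at most $2\sqrt{w_k\ln(k/\delta)}$. Otherwise it is at most $2k^{-2}\sqrt{a\ln(k/\delta)}$, because $u\ln(1/(\delta u))$ increases on $(0,1]$. Summing and using (11) gives $\Psi_\delta\le C\Phi_\delta$. ∎

## 6. Conclusion

For almost every dueling bandit problem, we have identified the optimal coefficient of $\sqrt T$ in the high-probability regret. Up to the noise level, its size is governed by the weights of the von Neumann winner, and sparsity gives only an upper bound on it. We have also given a finite-time algorithm that needs no uniqueness assumption and whose sparsity bound involves no condition number.

The exact constant is attained by a separate algorithm, for which we prove only an asymptotic guarantee and make no claim of computational efficiency. It remains open to attain that constant efficiently with an explicit remainder, to find its analogue for matrices with several winners, and to determine the best logarithmic factors in the additive terms of Theorem 1.
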